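# Cyclic Traversal Is Optimal: The Exact Convergence Law of Memory-Limited Least Squares under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient optimizers revisit a stored data set, and their speed depends on the order of the visits. We determine exactly how fast they can converge on Gaussian least squares with $N$ examples in dimension $d$, where $d/N\to\rho<1$. The optimizer may perform arbitrary computation, choose every example adaptively, and keep any $o(d^2)$ bits between steps.

Give every example weight $1$, and whenever an example is read, reset its weight to $\rho$ times the current average weight. We prove that the relative squared error is asymptotically at least the final average weight. For every data-independent order, an algorithm storing $O(d)$ numbers comes arbitrarily close to this bound.

Consequently, no adaptive sampling rule beats a fixed cyclic order, and the optimal number of epochs is determined to within one. As the condition number grows, the best possible rates under sampling with replacement, random reshuffling and cyclic traversal approach the ratio $1:(e-1):2$. The result answers, for least squares with noisy labels, a question of Sharan, Sidford and Valiant about memory in the cell-probe model.

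## 1 Introduction

Large models are trained with far less working memory than their data occupy. This has motivated optimizers that shrink their state by masking or projection (Pan et al., 2024; Zhao et al., 2024), and sampling schemes that make better use of each pass. Omni-Masked Gradient Descent (OMGD), by Yang et al. (2026), combines the two ideas by traversing masks and samples without replacement. Its authors prove faster rates than those of independent sampling, and they explain the gain on a least-squares problem with Gaussian features.

Existing theory does not say how much of such a gain is intrinsic.

(i) Comparisons between orders usually fix an SGD-type update. On least squares, variance reduction costs one scalar per example and converges linearly even with replacement (Schmidt et al., 2017). A gap for SGD may therefore belong to the update rule alone.

(ii) Oracle lower bounds restrict what an algorithm learns from the data. An algorithm that sees the examples themselves can solve least squares in one pass, given quadratic memory.

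(iii) The standard memory lower bounds for regression concern a stream of fresh examples. Sharan et al. (2019, Section 1.1) asked what happens when $O(d)$ examples are stored and the algorithm chooses which one to read next. They left open whether limited memory causes any nontrivial slowdown in this cell-probe model.

We therefore ask two questions. What is the best convergence available to *any* optimizer with subquadratic memory? Which order of access achieves it? We answer both for Gaussian least squares.

Our contributions are the following.

- We prove a lower bound for all algorithms with $o(d^2)$ bits of memory and fully adaptive access to the data (Theorem 4.7). The bound is an explicit function of the realized order of reads.
- We match this bound for every data-independent order (Theorem 4.8). Cyclic traversal is then optimal among all adaptive strategies. Relative squared error $\epsilon$ takes $\gamma^{-1}\log(1/\epsilon)\pm1$ epochs, where $\gamma\sim8/\sqrt\kappa$ for large condition number $\kappa$ (Corollary 4.9).
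- We compute the exact value of sampling without replacement, after optimizing over the update rule (Table 1).

**Table 1.** The best squared error after $K$ epochs decays as $e^{-\text{rate}\cdot K}$, up to a constant factor. The limiting condition number is $\kappa=(1+\sqrt\rho)^2/(1-\sqrt\rho)^2$.

| Order of access | Optimal rate with $o(d^2)$ bits | As $\kappa\to\infty$ |
|---|---|---|
| With replacement | $1-\rho$ | $4/\sqrt\kappa$ |
| Random reshuffling | $\log\frac{\rho}{1-(1-\rho)e^\rho}$ | $4(e-1)/\sqrt\kappa$ |
| Cyclic | the $\gamma>0$ with $\rho(e^\gamma-1)=\gamma$ | $8/\sqrt\kappa$ |
| **Best adaptive rule** | **the same $\gamma$** | $8/\sqrt\kappa$ |

## 2 Related Work

Three lines of research are closest to this one.

**Data ordering.** Random reshuffling improves on independent sampling for SGD in many regimes (Mishchenko et al., 2020; Liu, 2026). Data-dependent orders can improve it further (Lu et al., 2022), and Cha et al. (2023) give lower bounds for SGD under arbitrary permutations. These results fix the update rule.

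**Oracle and memory lower bounds.** Accelerated rates are optimal for component oracles (Woodworth and Srebro, 2016) and for matrix–vector products (Dereziński et al., 2026). Building on the work begun by Raz (2016), Sharan et al. (2019) proved a memory–sample tradeoff for streaming regression. OpenAI (2026) strengthened it to $\Omega(d\log(1/\epsilon))$ fresh Gaussian samples.

For adaptive rereading, superlinear time bounds are known for certain discrete problems (Ajtai, 2005; Beame et al., 2003). From that literature we borrow the idea of cutting a computation into segments and fixing all inputs except those read in a few segments. Our removal of a small biased subspace is an analogue of presampling in cryptography (Unruh, 2007).

**Message passing.** We use the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Our algorithm is an incremental form of approximate message passing (AMP). Sequential and streaming forms were studied by Manoel et al. (2017) and Çakmak and Opper (2022). Its full-batch form is the heavy-ball method, whose average-case behavior was analyzed by Pedregosa and Scieur (2020). A twofold gain from serial updates is also familiar in iterative decoding (Sharon et al., 2007).

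Celentano et al. (2020) show that Bayes AMP is optimal within a class of first-order iterations. The main new step here is a converse that assumes only a memory bound.

## 3 Methodology

### 3.1 Problem Formulation

Let $A\in\mathbb R^{N\times d}$ have rows $a_j$, and let $y\in\mathbb R^N$. We consider
$$\theta^*=\arg\min_{\theta\in\mathbb R^d}\ \tfrac12\|A\theta-y\|^2 .$$
An *algorithm with $S$ bits and $T$ reads* has states $M_i\in\{0,1\}^S$, starts from a fixed state, and runs
$$j_i=J_i(M_{i-1}),\qquad M_i=U_i(M_{i-1},a_{j_i}),\qquad \hat\theta=\Theta(M_T).$$
The maps $J_i,U_i,\Theta$ are arbitrary measurable functions. They may depend on $y$ and on an unlimited random seed independent of $A$. An *epoch* is $N$ reads.

Masked and projected gradient methods, Adam, variance reduction, importance sampling and learned orders all fit this model when run in finite precision.

The *error law* of a sequence $j_1,\dots,j_T$ is defined as follows. Start with weights $q_1=\dots=q_N=1$, and let $\mathcal E_i$ be their average after $i$ reads. Read $i$ makes the single change
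$$q_{j_i}\leftarrow\rho\,\mathcal E_{i-1}.\tag{1}$$

### 3.2 Incremental Message Passing

Cut the reads into $L$ consecutive *stages* of nearly equal length. Algorithm 1 keeps one snapshot per stage and two scalars per example.

> **Algorithm 1: Incremental message passing**
>
> Initialize $\theta=\theta^0=0$, and $r_j=0$, $\ell_j=0$ for all $j$.
>
> For $s=1,\dots,L$, process each example $j$ at its first occurrence in stage $s$:
> 1. $r'\leftarrow y_j-\langle a_j,\theta^{s-1}\rangle+\rho r_j$.
> 2. $\theta\leftarrow\theta+(r'-r_j)a_j+(\theta^{s-1}-\theta^{\ell_j})/N$.
> 3. $r_j\leftarrow r'$ and $\ell_j\leftarrow s-1$.
>
> At the end of stage $s$, set $\theta^s=\theta$. Output $\theta^L$.

If each stage is one complete pass, this is the heavy-ball method with step $1$ and momentum $\rho$.

## 4 Theoretical Results

**Table 2.** Notation. All objects are sequences indexed by $d\to\infty$.

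| Symbol | Meaning |
|---|---|
| whp | with probability tending to $1$ |
| $X\approx Y$ | $X-Y\to0$ in probability (in norm, for vectors) |
| $1_\Omega u$ | $u$ with its coordinates outside $\Omega$ set to zero |
| $\langle u,u'\rangle_\Omega$, $\lVert u\rVert_\Omega$ | $\langle1_\Omega u,u'\rangle$, $\lVert1_\Omega u\rVert$ |
| $A_\Omega$, $P_V$ | the rows in $\Omega$; the orthogonal projection onto $V$ |

Constants $C$ and $O(\cdot)$ may depend on $\rho$, the number of epochs, the number of stages, and the depths $D,k,l$ used below. They never depend on $d,n,\delta,\eta,\chi$.

**Assumption 4.1 (Data).** We have $d/N\to\rho\in(0,1)$. The entries of $A$ are independent $\mathcal N(0,1/N)$, and $y\in\{\pm N^{-1/2}\}^N$ is fixed.

**Assumption 4.2 (Budget).** We have $S=o(d^2)$ and $T\le KN$ for a constant $K$.

We first expand the solution. Partition $[N]$ deterministically into a bounded number of classes $c$, and put $p_c=|c|/N$. For a word $\omega=c_k\cdots c_1$, put $p_\omega=\prod_ip_{c_i}$. Define $v_\emptyset=0$, $u_c=1_cy$, and
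$$u_{c\omega}=1_c(Av_\omega-\rho u_\omega)\quad(\omega\ne\emptyset),\qquad v_{c\omega}=A^\top u_{c\omega}-p_cv_\omega .\tag{2}$$
Let $u_k$ and $v_k$ be the sums over all words of length $k$. They do not depend on the partition, since
$$u_1=y,\quad v_0=0,\quad v_k=A^\top u_k-v_{k-1},\quad u_{k+1}=Av_k-\rho u_k.\tag{3}$$

**Lemma 4.3 (Gaussian expansion).** Under Assumption 4.1:

(a) For fixed nonempty words, $\langle v_\omega,v_\sigma\rangle\approx\rho\langle u_\omega,u_\sigma\rangle\approx\mathbf 1\{\omega=\sigma\}\rho^{|\omega|}p_\omega$.

(b) For each $D$, whp $\|\theta^*-\sum_{k=1}^D(-1)^{k-1}v_k\|\le C_\rho\rho^{D/2}$, where $C_\rho$ depends only on $\rho$. Hence $\|\theta^*\|^2\approx\rho/(1-\rho)$.

(c) Cut $[N]$ into $1/\delta$ intervals $R$ of nearly equal size, called *groups*. For each $k\ge1$ there are vectors $v_k^R$, depending only on the rows outside $R$, such that whp
$$\max_R\|v_k-v_k^R\|^2\le C\delta,\qquad\sum_R\|u_{k+1}-Av_k^R\|_R^2\le C\delta .$$

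Next we describe what an algorithm does not know. Consider a deterministic algorithm that satisfies Assumption 4.2 and is divided at fixed times into $L$ stages. We may assume that its state records all indices read so far, which costs $O(d\log d)$ bits.

At *resolution* $n$, cut every stage into $4^n$ *segments* of nearly equal length, with cuts nested in $n$. The *transcript* $\Pi_t^n$ lists the states at all segment boundaries through the end of stage $t$. For fixed $n$ it has $\exp(o(d^2))$ possible values. The transcript $\Pi_0^n$ is trivial.

**Definition 4.4.** A $(t,n,\eta)$-*list* is a union $\bigcup_B\mathcal L_B$ over the sets $B$ of at most $2^n$ segments from stages $1,\dots,t$. Each $\mathcal L_B$ consists of at most $e^{\eta d}$ vectors in the unit ball, determined by $\Pi_t^n$ and the rows read in $B$.

A vector $w$ is *hidden at stage $t$* if, for every $\epsilon>0$ and all large $n$, there is $\eta>0$ such that every $(t,n,\eta)$-list $\mathcal L$ satisfies $\max_{x\in\mathcal L}|\langle w,x\rangle|\le\epsilon$ whp.

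A *continuation* from $\Pi_t^n$ is a deterministic procedure with unlimited memory that is given $\Pi_t^n$ and reads finitely many rows adaptively. It outputs a set $\Omega$ of rows that it has not itself read, and a list of vectors in the unit ball.

A pair $(w,\zeta)\in\mathbb R^d\times\mathbb R^N$ is *fresh at stage $t$* if the following hold.

- **(F1)** For every $\epsilon>0$ and $n$, there is $\eta>0$ such that every continuation from $\Pi_t^n$ with at most $e^{\eta d}$ listed vectors satisfies, whp for all listed $x$,
$$\big|\langle\zeta,Ax\rangle_\Omega-\tfrac{|\Omega|}N\langle w,x\rangle\big|\le\epsilon .$$
- **(F2)** For every continuation and every $l\ge1$, $\langle\zeta,u_{l+1}\rangle_\Omega\approx\frac{|\Omega|}N\langle w,v_l\rangle$.
- **(F3)** For every $\epsilon>0$, there is $\alpha>0$ such that whp $\|\zeta\|_Z\le\epsilon$ for all $Z$ with $|Z|\le\alpha N$.

Informally, freshness says that on rows which are not reread, $\zeta$ behaves like the product of $w$ with an independent Gaussian matrix. This must hold however those rows are selected. The next lemma is the only place where the memory bound is used.

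**Lemma 4.5 (Hidden implies fresh).** Let $k\ge1$. Let $m$ and $g$ be vectors of bounded norm determined by the state at the end of stage $t$. Put $w=v_k-m$ and $\zeta=u_{k+1}-Am+g$. If $w$ is hidden at stage $t$ and $\|\zeta\|^2\approx\|w\|^2$, then $(w,\zeta)$ is fresh at stage $t$.

The proof gives only a lower bound on the conditional second moment contributed by each row. Such a bound survives adaptive selection. The hypothesis $\|\zeta\|^2\approx\|w\|^2$ says that the bounds are tight in total, and (F1)–(F2) follow as first-order conditions.

Let $\Omega_t(s)$ be the set of rows whose last read in stages $1,\dots,s$ occurs in stage $t$. The unread rows form $\Omega_0(s)$. Put $p_t(s)=|\Omega_t(s)|/N$, and define
$$e_1(s)=\rho\,p_0(s),\qquad e_k(s)=\rho\sum_{t=0}^sp_t(s)\,e_{k-1}(t).\tag{4}$$

**Lemma 4.6 (Propagation).** Fix $L$, $D$ and a deterministic algorithm satisfying Assumption 4.2. There is an extended algorithm, with $o(d^2)$ bits and $O(N)$ reads, which runs the given one and also stores bounded vectors $m_1,\dots,m_D$. The residuals $w_k=v_k-m_k$ are hidden at stage $L$, and
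$$\langle w_k,w_l\rangle\approx\mathbf 1\{k=l\}\,e_k(L).$$

These lemmas give the main result.

**Theorem 4.7 (Lower bound, adaptive access).** Under Assumptions 4.1–4.2, every randomized adaptive algorithm satisfies, for every $\tau>0$,
$$\frac{\|\hat\theta-\theta^*\|^2}{\|\theta^*\|^2}\ \ge\ \mathcal E_T-\tau\qquad\text{whp},$$
where $\mathcal E_T$ is the error law (1) of the realized sequence of reads.

**Theorem 4.8 (Matching upper bound).** Let Assumption 4.1 hold. For every $K$ and $\tau>0$, there is $L$ such that, for every sequence of $T\le KN$ reads independent of $A$, Algorithm 1 satisfies
$$\frac{\|\theta^L-\theta^*\|^2}{\|\theta^*\|^2}\ \le\ \mathcal E_T+\tau\qquad\text{whp}.$$
The algorithm can be run with $O(d\log d)$ bits.

**Corollary 4.9 (Optimal order and number of epochs).** For every $T$, the cyclic order minimizes $\mathcal E_T$. Let $\gamma>0$ solve $\rho(e^\gamma-1)=\gamma$, and fix $\epsilon\in(0,1)$.

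(a) Suppose an algorithm with $o(d^2)$ bits reaches relative squared error $\epsilon$ within $K$ epochs, with probability bounded away from zero. Then
$$K\ \ge\ \frac{\log(1/\epsilon)}{\gamma}-1\ \ge\ \frac{\sqrt\kappa-1}{8}\log\frac1\epsilon-1 .$$

(b) Algorithm 1, with the cyclic order and large enough $L$, reaches this error whp within $\gamma^{-1}\log(1/\epsilon)+1$ epochs.

**Remark 4.10.** With $O(d^2\log d)$ bits, one epoch suffices: store the data and solve. The gap between limited and unlimited memory is therefore unbounded as $\kappa\to\infty$ or $\epsilon\to0$. The objective gap and the squared gradient norm are comparable to $\|\hat\theta-\theta^*\|^2$, with factors depending only on $\rho$. They have the same optimal rates.

## 5 Illustrative Example

The error law can be evaluated in closed form for the two standard random orders.

**Proposition 5.1.** After an integer number $K$ of epochs,
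$$\mathcal E_{KN}\approx e^{-(1-\rho)K}\ \text{ with replacement},\qquad \mathcal E_{KN}\approx\Big(\frac{1-(1-\rho)e^\rho}{\rho}\Big)^{K}\ \text{ under reshuffling}.$$

Together with Section 4, this proves Table 1. For $N=2d$, the optimal rates are $0.5$ with replacement, about $1.05$ under reshuffling, and about $1.26$ for the cyclic order.

Recursion (1) explains the ranking. An example retains a share of the error that the optimizer had when it last read that example. A good order keeps these contributions recent, and the best move is always to reread the oldest example. Sampling without replacement thus has an advantage that no subquadratic-memory update rule can remove. On ill-conditioned instances, that advantage tends to at most a factor of two.

## 6 Conclusion

We determined the convergence limit of subquadratic-memory optimizers on Gaussian least squares, including optimizers that choose their examples adaptively. The limit depends only on the order of the reads, and cyclic traversal is the best order.

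The results have three limitations.

- They are asymptotic. The quantities $\rho$, $K$ and $\epsilon$ stay fixed as $d\to\infty$.
- The lower bound applies to any problem class containing these instances, but the exact law is specific to Assumption 4.1. It does not cover noiseless labels generated by an unknown parameter.
- A masked step counts as one read. The bound therefore holds for all masks, but it does not measure any further slowdown they cause.

## Impact Statement

This work is theoretical, and we foresee no specific societal risks.

## A Theoretical Details

We use the following bound of Davidson and Szarek (2001). For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+a$ of $\sqrt p$ with probability at least $1-2e^{-a^2/2}$. Thus, whp,
$$\|A\|\le2,\qquad\|(A^\top A)^{-1}\|\le C_\rho,\qquad\|A_RA_R^\top-\rho I\|\le C\sqrt\delta\ \text{ for every group }R.\tag{5}$$

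### A.1 Proof of Lemma 4.3

**(a)** By passing to subsequences, assume that every $p_c$ converges. We induct on the word length $k$. The claim for the vectors $u_c$ is immediate.

Suppose that, through successive adaptive products, $A$ has been revealed on a subspace $\mathcal V$ and $A^\top$ on a subspace $\mathcal U$. Conditionally on these products,
$$A\ \overset{\mathrm{law}}=\ AP_{\mathcal V}+P_{\mathcal U}AP_{\mathcal V^\perp}+P_{\mathcal U^\perp}\tilde AP_{\mathcal V^\perp},$$
where $\tilde A$ is an independent copy of $A$. We reveal products only for words with $\lim p_\omega>0$. Then $\mathcal U$ and $\mathcal V$ have bounded dimension and asymptotically orthogonal, nondegenerate bases.

Let $|\omega|=k$, and write $\omega=c\omega'$. For $1\le|\sigma|<k$, equation (2) and the induction hypothesis give
$$\langle A^\top u_\omega,v_\sigma\rangle=\Big\langle u_\omega,\rho u_\sigma+\sum_{c'}u_{c'\sigma}\Big\rangle\approx\mathbf 1\{\sigma=\omega'\}\,p_c\|v_{\omega'}\|^2 .$$
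So $P_{\mathcal V}A^\top u_\omega\approx p_cv_{\omega'}$. Also $P_{\mathcal U}u_\omega\approx0$, and therefore $v_\omega\approx\tilde A^\top u_\omega$. The law of large numbers gives the claim for the vectors $v_\omega$ of length $k$.

Now add the vectors $u_\omega$ of length $k$ to $\mathcal U$. For $\sigma=c'\sigma'$ of length at most $k$,
$$\langle Av_\omega,u_\sigma\rangle=\langle v_\omega,v_\sigma+p_{c'}v_{\sigma'}\rangle\approx\mathbf 1\{\sigma=\omega\}\,\rho\|u_\omega\|^2 .$$
Hence $Av_\omega-\rho u_\omega\approx\tilde Av_\omega$, with a new independent copy $\tilde A$. Restricting to classes gives the claim for the vectors $u_{c\omega}$, including when $p_c\to0$. Extensions of a word whose vectors vanish also vanish, by (5).

**(b)** By (3), $A^\top Av_k=(v_{k+1}+v_k)+\rho(v_k+v_{k-1})$. The alternating sum telescopes:
$$A^\top A\sum_{k=1}^D(-1)^{k-1}v_k=A^\top y+(-1)^{D-1}(v_{D+1}+\rho v_D).$$
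Now apply (a) and (5).

**(c)** Use the two classes $R$ and $R^c$, and let $v_k^R$ be the vector of the word $R^c\cdots R^c$ of length $k$. It depends only on the rows outside $R$.

The difference $v_k-v_k^R$ is the sum of $v_\omega$ over the other words of length $k$. Their total weight $\sum p_\omega$ is at most $kp_R$. The vector $1_R(u_{k+1}-Av_k^R)$ is the sum of $u_{R\omega}$ over the same words. By (a), the two squared norms are asymptotically at most $k\delta$ and $k\delta^2$. Sum the latter over the $1/\delta$ groups. ∎

### A.2 Proof of Lemma 4.5

Fix a continuation from $\Pi_t^{n_0}$ and a small $\chi>0$. Choose the parameters in this order.

1. Take $n\ge n_0$ with $2^{-n}\le\chi$, and take $\eta_0>0$ so that $w$ is hidden with tolerance $\chi$ from all $(t,n,\eta_0)$-lists.
2. Take $\delta\le\chi^2$, with $1/\delta$ an integer, so that for large $d$
$$N\,2^{\delta N+1}\,5^{\delta d}\le e^{\eta_0d}.\tag{6}$$

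Write $\Pi=\Pi_t^n$. It determines $\Pi_t^{n_0}$. Let $\Gamma$ denote the Gaussian law of one row.

**Step 1: The conditional law of a row.** For a group $R$ and a set $B$ of segments, define the *cell* $U=U(R,B)$. It consists of the rows of $R$ that were read, through stage $t$, in exactly the segments of $B$. The cells are determined by $\Pi$ and partition $[N]$. Their number $Q$ does not depend on $d$.

Fix a cell $U$, and condition on $\Pi$ and on all rows outside $U$. The event $\Pi=\pi$ says that each segment, started from its recorded state, ends in its recorded state. States record the indices read, so this condition on a segment involves only the rows that $\pi$ assigns to it. Hence $A_U$ has law $\Gamma^{\otimes U}$ conditioned on the event $H$ that the segments in $B$ agree with $\Pi$.

Now reveal the rows of $U$ one at a time. First reveal those that the continuation reads, in the order of their first reads. Then reveal the others in index order. The next index is always determined by what has been revealed, since we can simulate the continuation until it requests a new row of $U$ or halts.

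Let $\mathcal G_j$ denote the information available just before row $j$ is revealed, and let $\mu_j$ be the conditional law of $a_j$ at that moment. Let $U_j\subseteq R$ be the set of rows then unrevealed.

Because the order is predictable, $\mu_j$ is the $j$th marginal of $\Gamma^{\otimes U_j}$, conditioned on the segments in $B$ agreeing with $\Pi$, with the other rows held fixed. In particular,
$$\mu_j\text{ is a function of }\Pi,\text{ the rows read in }B,\text{ and the pair }(U_j,j).\tag{7}$$

The density of $A_U$ is the product of its successive conditional densities. Therefore
$$\mathbb E\sum_{j\in U}\mathrm{KL}(\mu_j\,\|\,\Gamma)=\mathbb E\log\frac1{\Gamma^{\otimes U}(H)} .$$
To bound this, consider a deterministic set $U'\subseteq[N]$. Let $f_{U'}(A)$ be the probability that resampling the rows in $U'$ leaves $\Pi$ unchanged. Conditioning on the other rows shows that $\mathbb E[1/f_{U'}]$ is at most the number of possible transcripts.

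We have $\Gamma^{\otimes U}(H)=f_U$. Summing over the $2^N$ sets $U'$ and applying Jensen's inequality gives $\mathbb E\log(1/f_U)\le N\log2+o(d^2)$. Summing over the cells,
$$\mathbb E\sum_{j=1}^N\mathrm{KL}(\mu_j\,\|\,\Gamma)=o(d^2).\tag{8}$$

**Step 2: Removing the biased directions.** Every law $\mu$ with finite $\mathrm{KL}(\mu\|\Gamma)$ has a subspace $V$, of dimension at most $\chi^{-4}\mathrm{KL}(\mu\|\Gamma)$, with the following property. For $a\sim\mu$ and every unit vector $e\perp V$,
$$(P_Va,\sqrt N\langle a,e\rangle)\text{ is within total variation }\chi^2\text{ of }(P_Va,\xi),\tag{9}$$
where $\xi\sim\mathcal N(0,1)$ is independent of $a$.

To see this, start from $V=\{0\}$. Add $e$ to $V$ whenever the relative entropy of the first law in (9) with respect to the second exceeds $\chi^4$. By the chain rule, each addition raises the relative entropy of $P_Va$, with respect to its Gaussian counterpart, by more than $\chi^4$. That entropy never exceeds $\mathrm{KL}(\mu\|\Gamma)$. When the procedure stops, Pinsker's inequality gives (9).

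By lower semicontinuity of relative entropy, it suffices to test a countable dense set of directions. So $V$ can be chosen measurably. Let $V_j$ be the subspace obtained for $\mu_j$.

**Step 3: These subspaces miss $w$.** Call a row $j\in U(R,B)$ *good* if $|B|\le2^n$ and $\dim V_j\le\delta d$. There are $O(N)$ reads, so at most $C2^{-n}N$ rows violate the first condition. By (8), the expected number that violate the second is $o(N)$.

For each $B$ with $|B|\le2^n$, consider all pairs $(U',j)$ with $j\in U'$ and $U'$ contained in one group. There are at most $N2^{\delta N+1}$ such pairs. Through (7), each specifies a subspace. Discard the pairs for which the conditional law is undefined or the dimension exceeds $\delta d$.

Take a $1/2$-net of the unit ball of each remaining subspace, with at most $5^{\delta d}$ points. By (6), these nets together form a $(t,n,\eta_0)$-list. Since $w$ is hidden, whp $\|P_{V_j}w\|\le2\chi$ for all good rows. Hence, whp,
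$$\frac1N\sum_j\|P_{V_j}w\|\le C\chi.\tag{10}$$

**Step 4: A lower bound on second moments.** We treat (F1) and (F2) together.

- For (F1), let $x$ be the listed vector with a given index, and put $x^R=x$ and $\tilde x=Ax$.
- For (F2), put $x=v_l$, $x^R=v_l^R$ and $\tilde x=u_{l+1}$.

For $\lambda\in\{0,\pm\sqrt\chi\}$ and $j\in R$, define
$$z_j=v_k^R-m-\lambda\mathbf 1\{j\in\Omega\}x^R,\qquad X_j=\sqrt N\,(\langle a_j,z_j\rangle+g_j).$$

Both $z_j$ and $g_j$ are $\mathcal G_j$-measurable. Indeed, if the continuation is about to read $j$, then $j\notin\Omega$. Otherwise it has halted, and its output is known.

Let $\varphi(a)=\min(a^2,1/\chi)$. This function is nondecreasing in $|a|$ and satisfies $\varphi(a)\ge a^2-\chi a^4$. Thus, for all real $b$ and $b_0$,
$$\mathbb E\varphi(b_0+b\xi)\ge\mathbb E\varphi(b\xi)\ge b^2-3\chi b^4 .$$
Apply (9) in the direction of $P_{V_j^\perp}z_j$, and write $b_j=\|P_{V_j^\perp}z_j\|$. We obtain
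$$\mathbb E[\varphi(X_j)\mid\mathcal G_j]\ge b_j^2-3\chi b_j^4-\chi .$$

Whp all the $z_j$ are bounded. By Lemma 4.3(c) and $\sqrt\delta\le\chi$,
$$b_j^2\ \ge\ 2\langle P_{V_j^\perp}z_j,w\rangle-\|w\|^2\ \ge\ \|w\|^2-2\lambda\mathbf 1\{j\in\Omega\}\langle w,x\rangle-C\|P_{V_j}w\|-C\chi .$$

Within each cell, the terms $\varphi(X_j)-\mathbb E[\varphi(X_j)\mid\mathcal G_j]$, taken in order of revelation, are martingale differences bounded by $1/\chi$. By Azuma's inequality, their sum is below $-\chi N/Q$ with probability at most $\exp(-\chi^4N/(2Q^2))$.

Set $\eta=\chi^4/(4Q^2)$. Take a union bound over the cells, the values of $\lambda$, and at most $e^{\eta d}$ list indices. Together with (10), this shows that whp, for all $x$ and $\lambda$,
$$\frac1N\sum_j\varphi(X_j)\ \ge\ \|w\|^2-2\lambda\frac{|\Omega|}N\langle w,x\rangle-C\chi.\tag{11}$$

**Step 5: Tightness.** By Lemma 4.3(c), whp the vector $X/\sqrt N$ is within $C\chi$ of $\zeta-\lambda1_\Omega\tilde x$. Since $\|\zeta\|^2\approx\|w\|^2$ and $\lambda^2\le\chi$, whp
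$$\frac1N\sum_jX_j^2\ \le\ \|w\|^2-2\lambda\langle\zeta,\tilde x\rangle_\Omega+C\chi.\tag{12}$$
Comparing (11) and (12) at $\lambda=\pm\sqrt\chi$ gives
$$\Big|\langle\zeta,\tilde x\rangle_\Omega-\frac{|\Omega|}N\langle w,x\rangle\Big|\le C\sqrt\chi .$$
As $\chi$ is arbitrary, this proves (F1) and (F2).

At $\lambda=0$, the same comparison gives $N^{-1}\sum_j(X_j^2-1/\chi)_+\le C\chi$. Therefore $\|\zeta\|_Z^2\le C\chi$ whenever $|Z|\le\chi^2N$. This proves (F3). ∎

### A.3 Proof of Lemma 4.6

**Step 1: The extended algorithm.** Set $m_0(s)=0$, $h_1(0)=0$, and $h_1(s)=y$ for $s\ge1$. For $1\le k\le D$ and $0\le s\le L$, define
$$r_k(s)=\sum_{t=0}^s1_{\Omega_t(s)}h_k(t),\qquad m_k(s)=A^\top r_k(s)-\sum_{t=0}^sp_t(s)m_{k-1}(t),$$
$$h_{k+1}(s)=Am_k(s)-\rho r_k(s).$$
These vectors all vanish at $s=0$. The vectors $r_k(s)$ and $r_k(s-1)$ differ only on the rows read in stage $s$.

The extended algorithm runs stage $s$ of the given algorithm, and then replays the same reads $D$ times within that stage. Replay $k$ computes $r_k(s)$ and $m_k(s)$ from the results of replay $k-1$ and of earlier stages. The sets $\Omega_t(s)$ are unchanged, and there are $O(N)$ reads in total.

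The algorithm stores $O(d)$ extra numbers. With $O(\log d)$ bits per number, each stored vector is accurate to $1/d$ whenever $\|A\|\le2$. On the complementary event, we clip the vectors to a constant norm. Hiddenness and freshness are unaffected by such changes, so we identify the vectors with their stored values.

Define the residuals $w_k(s)=v_k-m_k(s)$ and $\zeta_k(s)=u_k-h_k(s)$, together with
$$\bar\zeta_k(s)=\sum_{t=0}^s1_{\Omega_t(s)}\zeta_k(t),\qquad\bar w_k(s)=\sum_{t=0}^sp_t(s)w_k(t).$$
Subtracting the recursions above from (3) gives
$$w_k(s)=A^\top\bar\zeta_k(s)-\bar w_{k-1}(s),\qquad\zeta_{k+1}(s)=Aw_k(s)-\rho\bar\zeta_k(s).\tag{13}$$

We prove by induction on $k$ that
$$(w_{k-1}(t),\zeta_k(t))\text{ is fresh at stage }t,\text{ for every }0\le t\le L.\tag{$\mathrm P_k$}$$

**Step 2: The base case.** For $k=1$, the pair is $(0,0)$ when $t\ge1$ and $(0,y)$ when $t=0$. Only the latter needs an argument, and (F3) is clear.

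Given everything that a continuation from stage $0$ has read, the other rows are independent Gaussians. So each $\langle y,Ax\rangle_\Omega$ is conditionally a centered Gaussian of variance at most $1/N$. A union bound gives (F1).

For (F2), Lemma 4.3(c) gives, whp,
$$\langle y,u_{l+1}\rangle_\Omega=\sum_R\langle y,Av_l^R\rangle_{\Omega\cap R}+O(\sqrt\delta).$$
For the term indexed by $R$, condition on the rows outside $R$ and on the rows read. That term is then a centered Gaussian of variance at most $\|v_l^R\|^2/N$. Let $d\to\infty$ and then $\delta\to0$.

**Step 3: $(\mathrm P_k)$ implies that $w_k(s)$ is hidden at stage $s$.** Let $Z$ be a set of rows determined by $\Pi_s^n$. Let $x$ range over at most $e^{\eta d}$ vectors in the unit ball, determined by $\Pi_s^n$ and $A_Z$. By (13),
$$\langle w_k(s),x\rangle=\sum_{t=0}^s\Big[\langle\zeta_k(t),Ax\rangle_{\Omega_t(s)}-p_t(s)\langle w_{k-1}(t),x\rangle\Big].$$

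For term $t$, use the following continuation from $\Pi_t^n$. It runs stages $t+1,\dots,s$ of the extended algorithm, reads $Z$, and outputs the list and the set $\Omega_t(s)\setminus Z$. It has read no row of that set.

By (F1), for any $\epsilon>0$ and small enough $\eta$, whp all listed $x$ satisfy
$$\big|\langle w_k(s),x\rangle-\langle\bar\zeta_k(s),Ax\rangle_Z\big|\le C\frac{|Z|}N\|x\|+\epsilon.\tag{14}$$

Now let $Z$ consist of the rows read in a set $B$ of at most $2^n$ segments. Then $|Z|\le C2^{-n}N$. By (F3), $\|\bar\zeta_k(s)\|_Z$ is arbitrarily small whp once $n$ is large. For fixed $n$ there are boundedly many sets $B$. Hence (14) shows that $w_k(s)$ is hidden at stage $s$.

In particular,
$$\langle w_k(s),x\rangle\approx0\quad\text{for every bounded }x\text{ determined by the state after stage }s.\tag{15}$$

**Step 4: Inner products.** Apply (F2) to each $\Omega_t(s)$ and sum over $t$. For $l\ge1$, this gives
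$$\langle\bar\zeta_k(s),u_{l+1}\rangle\approx\langle\bar w_{k-1}(s),v_l\rangle.\tag{16}$$
Since $Av_l=u_{l+1}+\rho u_l$, equations (13) and (16) give
$$\langle w_k(s),v_l\rangle\approx\rho\,\langle\bar\zeta_k(s),u_l\rangle\qquad(l\ge1).\tag{17}$$

**Step 5: $(\mathrm P_k)$ implies $(\mathrm P_{k+1})$.** Fix $s$ and omit it from the notation. We have $\zeta_{k+1}=u_{k+1}-Am_k+\rho r_k$. By Step 3 and Lemma 4.5, it remains to prove that $\|\zeta_{k+1}\|^2\approx\|w_k\|^2$. Write $h=h_{k+1}$, so that
$$\|\zeta_{k+1}\|^2=\langle\zeta_{k+1},u_{k+1}\rangle-\langle\zeta_{k+1},h\rangle .$$

For the first term, use (13) and (3), then (17), and finally (15):
$$\langle\zeta_{k+1},u_{k+1}\rangle=\langle w_k,v_{k+1}+v_k\rangle-\rho\langle\bar\zeta_k,u_{k+1}\rangle\approx\langle w_k,v_k\rangle\approx\|w_k\|^2 .$$

For the second term, put $x_R=A^\top1_Rh$ for each group $R$. This vector is determined by the state and $A_R$, and it is bounded whp. Apply (14) to it, after rescaling, with $Z=R$. By (5), up to a term tending to zero in probability,
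$$\big|\langle w_k,x_R\rangle-\rho\langle\bar\zeta_k,h\rangle_R\big|\le C\sqrt\delta\,\|\bar\zeta_k\|_R\|h\|_R+C\delta\|h\|_R .$$

Sum over the $1/\delta$ groups, using $\sum_Rx_R=A^\top h$ and the Cauchy–Schwarz inequality. Whp,
$$|\langle\zeta_{k+1},h\rangle|=|\langle Aw_k-\rho\bar\zeta_k,h\rangle|\le C\sqrt\delta .$$
Since $\delta$ is arbitrary, $\langle\zeta_{k+1},h\rangle\approx0$. This completes the induction.

**Step 6: The Gram matrix.** We have $\bar\zeta_1(s)=1_{\Omega_0(s)}y$, so (17) gives $\langle w_1(s),v_1\rangle\approx\rho p_0(s)$. For $l\ge2$, equations (16) and (17) give
$$\langle w_k(s),v_l\rangle\approx\rho\sum_{t=0}^sp_t(s)\langle w_{k-1}(t),v_{l-1}\rangle .$$
Since $w_0=0$, induction and (4) yield $\langle w_k(s),v_l\rangle\approx\mathbf 1\{k=l\}e_k(s)$ for $l\ge k$. By (15), we may replace $v_l$ by $w_l(s)$ when $l\le D$. Taking $m_k=m_k(L)$ proves the lemma. ∎

### A.4 Proof of Theorem 4.7

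We first compare the error law with its stagewise versions. Let every stage have at most $\beta N$ reads. Suppose $G(0)=1$ and
$$G(s)=p_0(s)+\rho\sum_{t=1}^sp_t(s)\,G(t'),\tag{18}$$
where either $t'=t$ throughout or $t'=t-1$ throughout. We claim that
$$|G(L)-\mathcal E_T|\le\beta/(1-\rho).\tag{19}$$

Let $\mathcal E(s)$ be the value of the error law after stage $s$. The weights lie in $[0,1]$, so one read changes their average by at most $1/N$. A row last read in stage $t$ therefore has weight within $\beta$ of $\rho\mathcal E(t')$.

Thus $\mathcal E(s)$ satisfies (18) up to an error $\beta$. The maximum difference $\Delta=\max_s|G(s)-\mathcal E(s)|$ then satisfies $\Delta\le\rho\Delta+\beta$, which proves (19).

It suffices to treat deterministic algorithms. For each $d$, we can fix a seed under which the theorem's inequality fails with at least its average probability. We may also project $\hat\theta$ onto a fixed ball that contains $\theta^*$ whp.

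Apply Lemma 4.6. Put
$$w=\sum_{k\le D}(-1)^{k-1}w_k,\qquad x=\sum_{k\le D}(-1)^{k-1}m_k-\hat\theta .$$
The vector $x$ is bounded and determined by the final state, so $\langle w,x\rangle\approx0$. Therefore
$$\Big\|\sum_{k\le D}(-1)^{k-1}v_k-\hat\theta\Big\|^2=\|w+x\|^2\approx\sum_{k\le D}e_k(L)+\|x\|^2 .$$

By (4), $0\le e_k(s)\le\rho^k$, with equality at $s=0$. Set $G(s)=\frac{1-\rho}\rho\sum_{k\ge1}e_k(s)$. Then $G(0)=1$, and summing (4) over $k$ gives (18) with $t'=t$.

By Lemma 4.3(b), the relative squared error is whp at least $G(L)-C'_\rho\rho^{D/2}$, where $C'_\rho$ depends only on $\rho$. Apply (19), and choose $L$ and $D$ large enough. ∎

### A.5 Proof of Theorem 4.8

We may condition on the sequence of reads. Put two rows in the same class if they are read in the same set of stages.

Let $\mathcal W(s)$ be the set of nonempty words $c_k\cdots c_1$ for which there are stages $t_1<\dots<t_k\le s$ with class $c_i$ read in stage $t_i$. Suppose that the last stage up to $s$ in which $c$ is read is $t\ge1$. Then $c\omega\in\mathcal W(s)$ exactly when $\omega\in\mathcal W(t-1)\cup\{\emptyset\}$.

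Let $r^s$ be the vector $r$ after stage $s$. Algorithm 1 maintains
$$r^s=\sum_{t=1}^s1_{\Omega_t(s)}\big(y-A\theta^{t-1}+\rho r^{t-1}\big),\qquad\theta^s=A^\top r^s+\sum_{t=1}^sp_t(s)\theta^{t-1}.$$
By (2) and induction on $s$,
$$r^s=\sum_{\omega\in\mathcal W(s)}(-1)^{|\omega|-1}u_\omega,\qquad\theta^s=\sum_{\omega\in\mathcal W(s)}(-1)^{|\omega|-1}v_\omega .$$

Put $b(s)=\sum_{\omega\in\mathcal W(s)}\rho^{|\omega|}p_\omega$. Lemma 4.3(a)–(b) gives
$$\frac{\|\theta^s-\theta^*\|^2}{\|\theta^*\|^2}\approx G(s):=1-\frac{1-\rho}\rho\,b(s).$$
The description of $\mathcal W(s)$ gives $b(s)=\rho\sum_{t=1}^sp_t(s)(1+b(t-1))$. Hence $G$ satisfies (18) with $t'=t-1$, and (19) proves the bound.

The algorithm stores $O(Ld+N)$ numbers. When $\|A\|\le2$, each stage amplifies rounding errors by a bounded factor. So $O(\log d)$ bits per number suffice. ∎

### A.6 Proof of Corollary 4.9

By induction, $\mathcal E_i$ is nonincreasing and every weight is at least $\rho\mathcal E_i$. Set $\mathcal E_i=1/\rho$ for $i<0$, and assign distinct nonpositive last-read times to the unread rows.

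If $i_j$ is the last-read time of row $j$ after $i$ reads, then $\mathcal E_i=\frac\rho N\sum_j\mathcal E_{i_j-1}$. The times $i_j$ are distinct and at most $i$. Monotonicity therefore gives
$$\mathcal E_i\ \ge\ \frac\rho N\sum_{a=1}^N\mathcal E_{i-a},\tag{20}$$
with equality for the cyclic order. Induction on $i$ shows that the cyclic order is optimal.

Let $\gamma_N$ solve $\frac\rho N\sum_{a=1}^Ne^{\gamma_Na/N}=1$, so that $\gamma_N\to\gamma$. The sequence $e^{-\gamma_Ni/N}$ satisfies (20) with equality. For $-N\le i<0$ it lies in $[1,e^{\gamma_N}]$. By comparison,
$$\rho^{-1}e^{-\gamma_N(1+i/N)}\le\mathcal E_i^{\rm cyc}\le\rho^{-1}e^{-\gamma_Ni/N}.$$

The inequalities $e^{\gamma/2}<(e^\gamma-1)/\gamma<e^\gamma$ give $\log(1/\rho)<\gamma<2\log(1/\rho)$. Theorem 4.7 now gives the first inequality in (a), and Theorem 4.8 gives (b). The second inequality in (a) follows from
$$\log\frac1\rho=2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac4{\sqrt\kappa-1}.\qquad∎$$

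### A.7 Proof of Proposition 5.1

Let $q^{(i)}$ be the weight overwritten by read $i$. Then
$$\mathcal E_i=(1+\rho/N)\,\mathcal E_{i-1}-q^{(i)}/N .$$

With replacement, $q^{(i)}$ has conditional mean $\mathcal E_{i-1}$. Hence $(1-(1-\rho)/N)^{-i}\mathcal E_i$ is a martingale with increments $O(1/N)$ for $i\le KN$. This proves the first formula.

Under reshuffling, condition on the weights at the start of an epoch, and let $\mathcal E$ be their average. The overwritten weights $q^{(1)},\dots,q^{(N)}$ are a uniform permutation of them. The average at the end of the epoch is
$$(1+\rho/N)^N\mathcal E-\frac1N\sum_{i=1}^N(1+\rho/N)^{N-i}q^{(i)} .$$
Its mean is $\big(e^\rho-(e^\rho-1)/\rho\big)\mathcal E+o(1)$. Its variance is $O(1/N)$, because the bounded variables $q^{(i)}$ have nonpositive pairwise covariances. Iterating over $K$ epochs proves the second formula.

The last column of Table 1 follows by expanding the three rates at $\rho=1$ and using $1-\rho=4\sqrt\kappa/(\sqrt\kappa+1)^2$. ∎
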